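# On the optimal order of finite approximations to probabilistic/robust (probust) constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probust constraint requires infinitely many random inequalities, indexed by a $d$-dimensional set, to hold jointly with a prescribed probability. We determine the best order at which a system of $N$ linear inequalities can approximate this probability. The constraint is assumed to be linear in the random vector, smooth and nondegenerate, and the system has to serve all smooth densities. For $d=1$, a fixed grid followed by a three-point filter has error $O(N^{-4})$, uniformly in the decision. No selection of the original inequalities beats $N^{-2}$, and no linear system beats $N^{-4}$. For $d\ge2$, no linear system beats the order $N^{-2/d}$ of the uniform grid. These barriers disappear if the noise is Gaussian, the $n$ decision variables shift its mean within a bounded set, and the finite system may use a different Gaussian vector. Systems with error $O(\exp(-cN^{1/n}))$ then exist, whatever the dimension of the index set. The fourth-order estimate applies to the water reservoir problem of Berthold, Heitsch, Henrion and Schwientek.

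**Keywords** Probust constraints · Chance constraints · Semi-infinite optimization · Polyhedral approximation · Reservoir management

**Mathematics Subject Classification** 90C15 · 90C34 · 52A27 · 65K05

## 1 Introduction

Many planning problems require a random inequality to hold at every instant or location, with a prescribed probability for the joint event. A reservoir with random inflow, for example, should stay above a critical level during a whole day. This leads to problems with a *probust constraint*,

$$\min\{f(x)\mid \varphi(x)\ge p,\ x\in X\},\qquad \varphi(x):=\mathbb P\big(g(x,\xi,t)\le0\ \ \forall t\in T\big). \tag{1}$$

Here $X\subseteq\mathbb R^n$, the random vector $\xi$ takes values in $\mathbb R^s$, and the index set $T$ has dimension $d$. We consider constraints of the form

$$g(x,z,t)=\langle a(t),z\rangle-b(x,t).$$

Solvers for probabilistic constraints handle finitely many inequalities, at a cost that grows with their number. Berthold et al. (2022) select these inequalities one at a time, according to the probability that each cuts off. They prove convergence without a rate, observe large savings for $d=1$, and name higher-dimensional index sets as an open issue. Behind their method lies a basic question: how many inequalities are needed when accuracy is measured by probability rather than by geometry?

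Any grid in $T$ gives a polyhedron that contains the set of feasible scenarios, so all local errors have the same sign. A general polyhedron may cross the boundary of that set, and its errors may cancel. We determine how much can be gained in this way. Some uniformity must be required, since one half-space can reproduce any single probability. We ask that the polyhedron serve all sufficiently smooth densities, or all translates of one suitable density. Under the smoothness and nondegeneracy assumptions of Sects. 2 and 4, the best errors with $N$ inequalities have the following orders.

| Finite systems allowed | $d=1$ | $d\ge2$ |
|---|---|---|
| Grids, adaptive or not | $N^{-2}$ | $N^{-2/d}$ |
| Arbitrary linear inequalities in $\xi$ | $N^{-4}$ | $N^{-2/d}$ |

Order four is attained by an explicit filter that depends on neither the decision nor the distribution (Theorem 1). Up to a constant, it needs only the square root of the number of inequalities required by any adaptive grid. The lower bounds (Theorem 2) hold for every constraint with a nondegenerate point of contact. For $d\ge2$ they come from a rigidity property: a small error in probabilities forces the normals of the polyhedron to satisfy approximate Cauchy–Riemann equations.

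The barriers depend on keeping the random vector. Suppose the noise is Gaussian and the decisions shift its mean within a bounded set. Theorem 3 then gives systems in a different Gaussian vector with error $O(\exp(-cN^{1/n}))$, without any regularity assumption in $t$. This last result is an existence theorem.

Earlier work mostly concerns errors that cannot cancel. Still (2001) established second-order convergence of grids in deterministic semi-infinite programming. For smooth convex bodies in $\mathbb R^s$, the volume of the symmetric difference has optimal order $N^{-2/(s-1)}$, for circumscribed polytopes (Gruber 1993) and for polytopes in arbitrary position (Ludwig 1999). De et al. (2024a) study the Gaussian measure of the symmetric difference in high dimension. De et al. (2024b) and Nadimpalli (2026) approximate Gaussian suprema in $L^1$ and $L^2$ by finitely many shifted variables.

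The closest precedent for our filter is the continuity correction of Siegmund (1979) and Broadie et al. (1997), which removes the mean grid error of Brownian motion by a constant shift. For smooth paths, the required shift is proportional to the random curvature. Theorem 3 may be compared with the lifted approximation of the second-order cone by Ben-Tal and Nemirovski (2001), with integration in the place of projection.

Section 2 describes the filter and Sect. 3 proves its order. Section 4 contains the lower bounds and Sect. 5 the exponential estimate. Section 6 treats optimal values and the reservoir problem.

## 2 A filtered grid of order four

### 2.1 Assumptions

In Sects. 2 and 3, $T$ is a compact interval or a circle. It is cut into finitely many closed intervals called *pieces*, at least two in the case of a circle. We assume the following.

**(A1)** The map $a$ is of class $C^4$ on $T$. For pairwise distinct $t,u,u'\in T$, both of the families
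$$\{a(t),a'(t),a(u),a(u')\},\qquad \{a(t),a'(t),a''(t),a(u)\}$$
are linearly independent.

**(A2)** The function $b(x,\cdot)$ is of class $C^4$ on each piece. The largest of these $C^4$ norms, denoted by $\|b(x,\cdot)\|$, is bounded on $X$.

**(A3)** The vector $\xi$ has a $C^2$ density which, together with its first and second derivatives, decays faster than any power.

Assumption (A2) allows kinks and jumps between pieces. At a common end point, both one-sided inequalities are imposed. Assumption (A1) holds, for instance, if $T$ is an interval and the span of the components of $a$ contains the cubic polynomials. Every nondegenerate Gaussian vector satisfies (A3).

### 2.2 The filter

Suppose that a path has its maximum at $t$, with second derivative $-\kappa$. The nearest point $t_j$ of a grid with spacing $\lambda$ misses the maximum by about $\kappa(t-t_j)^2/2$. Averaged over the position of $t$, this is $\kappa\lambda^2/24$. Since $\kappa$ is linear in the path, a second difference can restore this amount.

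**Algorithm 1** Filtered grid

1. On each piece $J=[t_0,t_0+|J|]$, put $t_j:=t_0+|J|\sin^2(j\pi/2N)$ for $j=0,\dots,N$. Write $\lambda_j:=t_{j+1}-t_j$ and $g_j:=g(x,\xi,t_j)$.
2. Put $\tilde g_0:=g_0$, $\tilde g_N:=g_N$ and
$$\tilde g_j:=\frac{13}{12}\,g_j-\frac1{12}\,\frac{\lambda_jg_{j-1}+\lambda_{j-1}g_{j+1}}{\lambda_{j-1}+\lambda_j}\qquad(0<j<N).$$
3. Solve (1) with $\varphi$ replaced by $\varphi_N(x):=\mathbb P(\tilde g_j\le0\text{ for all }j\text{ and all pieces})$.

The filtered system has as many inequalities as the plain grid and uses the same evaluations of $g$. If $b$ is affine in $x$, it is an ordinary linear probabilistic constraint.

**Theorem 1** *Under (A1)–(A3) there is a constant $C$ such that*
$$\sup_{x\in X}|\varphi_N(x)-\varphi(x)|\le CN^{-4}\qquad\forall N\ge1.$$

## 3 Convergence proof for the filtered grid

We write $\mathbb B$ for the unit ball of the space at hand and $\Phi$ for the standard normal distribution function.

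**Lemma 1** *Let $F\subseteq\mathbb R^k$ be convex. The points of $F\cap\mathbb B$ within distance $\eta$ of $\partial F$ form a set of measure at most $C_k\eta$.*

*Proof* The inner parallel sets of $F$ are convex. The part of their boundary inside $\mathbb B$ therefore has area at most that of the unit sphere. Apply the coarea formula to the distance from $\partial F$. □

**Lemma 2** *For $t$ in an interval, let $F_t\subseteq\mathbb R^k$, $k\ge2$, be defined by countably many inequalities*
$$R_i(t,y):=\langle\alpha_i(t),y\rangle-\beta_i(t)\le0.$$
*Assume that $|\alpha_i|=1$ and $|\alpha_i+\alpha_j|\ge c_0>0$ for all $i,j$. Assume also that $\alpha_i,\beta_i$ are $C^2$, with first derivatives bounded by $\Lambda\ge1$ and second derivatives bounded by $\Lambda^2$. Let $w(t,y)$ vanish for $|y|\ge1$, and put $v(t):=\int_{F_t}w(t,y)\,dy$. Then, in the sense of distributions,*
$$|v'|\le C\Lambda\|w\|_{C^1},\qquad\text{and}\qquad v''\le C\Lambda^2\|w\|_{C^2}\quad\text{if }w\ge0,$$
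*where $C$ depends only on $k$ and $c_0$.*

*Proof* Both inequalities are preserved under bounded pointwise limits. We may therefore take finitely many $R_i$ and replace the indicator of $F_t$ by $\Pi:=\prod_i\Phi(-R_i/\varepsilon)$. Let $\Pi_i$ and $\Pi_{ij}$ be this product without the indicated factors. Put $D_i:=\varepsilon^{-1}\Phi'(R_i/\varepsilon)$ and $V_i:=\partial_tR_i$, and let $\theta_{ij}$ be the angle between $\alpha_i$ and $\alpha_j$. We claim that

$$\sum_i\int_{\mathbb B}D_i\Pi_i\le C,\qquad \sum_{i\ne j}(1-\cos\theta_{ij})\int_{\mathbb B}D_iD_j\Pi_{ij}\le C. \tag{2}$$

Consider the random polyhedron $\{R_i\le\varepsilon\zeta_i\ \forall i\}$ with independent standard normal $\zeta_i$. By the coarea formula, the first sum is the expected area of its boundary in $\mathbb B$, which is bounded.

Likewise, the second sum is the expectation of $\sum_{i\ne j}\tan(\theta_{ij}/2)A_{ij}$. Here $A_{ij}$ is the $(k-2)$-dimensional measure in $\mathbb B$ of the face where inequalities $i$ and $j$ are active. Attach to each point of this face the unit sector spanned by $\alpha_i$ and $\alpha_j$. The resulting wedge has volume $\theta_{ij}A_{ij}/2$ and lies in $2\mathbb B$. Almost surely, the wedges for different pairs overlap only in null sets, because the nearest point of the polyhedron is unique. Since $\theta_{ij}$ stays away from $\pi$, we have $\tan(\theta_{ij}/2)\le C\theta_{ij}$. This proves (2).

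The bound on $v'$ follows from
$$v'=\int\partial_tw\,\Pi-\sum_i\int wV_iD_i\Pi_i.$$
Differentiate again, use $\partial_tD_i=V_i\langle\alpha_i,\nabla_yD_i\rangle$, and integrate by parts. This gives

$$\begin{aligned}v''={}&\int\partial_t^2w\,\Pi+\sum_i\int\big(\langle\alpha_i,\nabla_y(wV_i^2)\rangle-2V_i\partial_tw-w\,\partial_tV_i\big)D_i\Pi_i\\&+\sum_{i\ne j}\int w\,(V_iV_j-V_i^2\cos\theta_{ij})D_iD_j\Pi_{ij}.\end{aligned}$$

If $w\ge0$, symmetry and $2V_iV_j\le V_i^2+V_j^2$ bound the last sum by
$$\sum_{i\ne j}(1-\cos\theta_{ij})\int wV_i^2D_iD_j\Pi_{ij}.$$
Now apply (2). □

*Proof of Theorem 1* Fix $x$ and omit it from the notation. Put $h:=1/N$, which may be assumed smaller than a constant depending only on $a$ and the pieces. Primes denote derivatives in $t$. Let $M(z)$ be the maximum of $g(z,\cdot)$ and $\tilde M(z)$ the largest filtered value. Set $K:=\{M\le0\}$ and $P:=\{\tilde M\le0\}$. We show that

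$$\Big|\int(1_P-1_K)\psi\,dz\Big|\le Ch^4 \tag{3}$$

for every $\psi\ge0$ supported in $\mathbb B$ with $\|\psi\|_{C^2}\le1$. Throughout, $C$ depends on $a$ and the pieces, and at most polynomially on $\|b\|$. This suffices. Indeed, translation by $z'$ replaces $b$ by $b-\langle a,z'\rangle$, so the theorem follows from (A3) and a partition of unity.

*Step 1: the grid.* Let $\delta(t)$ be the distance from $t$ to the nearest end point of a piece. On a piece $J$ we have
$$\lambda_j=|J|\sin(\pi h/2)\sin\big((j+\tfrac12)\pi h\big).$$
Consecutive spacings differ by a factor of at most 3. Their first and second differences are $O(h^2)$ and $O(h^3)$, respectively.

Put $\lambda_{-1}:=\lambda_N:=0$ and $m_j:=\lambda_{j-1}\lambda_j/24$, so that $m_j\le Ch^2\delta(t_j)$. In terms of divided differences, the filter reads $\tilde g_j=g(t_j)-2m_j\,g[t_{j-1},t_j,t_{j+1}]$. For $|z|\le C$ it follows that

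$$\tilde g_j=g(t_j)-m_jg''(t_j)+O(h^4),\qquad |\tilde g_j-g(t_j)|\le Ch^2\delta(t_j). \tag{4}$$

Together with the error bound for linear interpolation, this gives $|\tilde M-M|\le Ch^2$. Only points with $|M|\le Ch^2$ therefore contribute to (3).

Define
$$q_j(t):=m_j-\frac{(t_j-t)^2}{2},\qquad r_j(t):=\frac{(t_j-t)^3}{6}-m_j(t_j-t).$$
Then

$$q_{j+1}(t)-q_j(t)=\lambda_j(t-\sigma_j),\qquad \sigma_j:=\frac{t_j+t_{j+1}}2-\frac{\lambda_{j+1}-\lambda_{j-1}}{24}. \tag{5}$$

The point $\sigma_j$ lies within $\lambda_j/8$ of the midpoint of $[t_j,t_{j+1}]$. The cells $I_j:=[\sigma_{j-1},\sigma_j]$, $2\le j\le N-2$, cover $J$ up to a set of length $O(h^2)$. Let $\ell_j$ be the length of $I_j$. For $t\in I_j$ we have

$$\ell_j\asymp\lambda_j\asymp h\sqrt{\delta(t)},\quad \delta(t)\ge h^2/C,\quad 24m_j=\ell_j^2+O(h^4),\quad \frac{\sigma_{j-1}+\sigma_j}2=t_j+O(h^2). \tag{6}$$

If $t\in I_j$ and $i\ge j+2$, summing (5) gives $q_j(t)-q_i(t)\ge\frac38(t_i-t_{j+1})^2$. The case $i\le j-2$ is symmetric. Hence

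$$q_j(t)-q_i(t)\ge(t_i-t)^2/C\qquad(t\in I_j,\ |i-j|\ge2). \tag{7}$$

*Step 2: maxima at end points.* Suppose that $\mu:=M(z)$ is attained at an end point $t_*$ of a piece. That inequality is kept unfiltered, so $\tilde M(z)\ge\mu$. If $1_P(z)\ne1_K(z)$, then the filtered value at some interior node $u$ exceeds $\mu$. By (4),
$$0\ge g(z,u)-\mu\ge-Ch^2\operatorname{dist}(u,t_*).$$

By (A1) and compactness, the component of $a(u)$ orthogonal to $a(t_*)$ has length at least $\operatorname{dist}(u,t_*)/C$. Within the hyperplane $\{g(\cdot,t_*)=\mu\}$, the point $z$ is thus at distance at most $Ch^2$ from the boundary of the convex set $\{M\le\mu\}$. Lemma 1 and integration over $|\mu|\le Ch^2$ show that these points contribute $O(h^4)$.

*Step 3: coordinates.* The convex function $M$ is differentiable almost everywhere, and $a$ is injective. Hence the maximizer $t$ is unique for almost every $z$. It remains to treat those $z$ whose maximizer is interior to a fixed piece $J$. On a circle, we represent indices in a fixed interval of one period that contains $J$ in its interior.

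Let $E(t)$ be a $C^3$ matrix whose columns form an orthonormal basis of $\{a(t),a'(t)\}^\perp$. The solutions of $g(z,t)=\mu$, $g'(z,t)=0$ are
$$z=z_0(t)+\mu z_1(t)+E(t)y,\qquad y\in\mathbb R^{s-2},$$
with $C^3$ vectors $z_0,z_1$ in the span of $a,a'$. Put $\kappa:=-g''(z,t)$. Differentiating the two equations gives
$$\langle a,\partial_tz\rangle=0,\quad\langle a',\partial_tz\rangle=\kappa,\quad\langle a,\partial_\mu z\rangle=1,\quad\langle a',\partial_\mu z\rangle=0.$$
The Jacobian of $(t,\mu,y)\mapsto z$ is therefore $|\kappa|/|a\wedge a'|$.

The index $t$ is a maximizer exactly when $y$ lies in the convex set $F(t,\mu)$ given by

$$\langle a[t,t,u],z\rangle\le\beta(t,u):=\frac{b(u)-b(t)-b'(t)(u-t)}{(u-t)^2}\qquad\forall u. \tag{8}$$

On this set $\kappa\ge0$. The $y$-gradient of (8) is $E^\top a(u)/(u-t)^2$, or $E^\top a''(t)/2$ for $u=t$. By (A1) and compactness, these gradients have lengths between $1/C$ and $C$, and their mutual angles stay away from $\pi$. The left-hand side of (8) is Lipschitz in $\mu$, so Lemma 1 yields

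$$\operatorname{vol}\big((F(t,\mu)\triangle F(t,0))\cap\mathbb B\big)\le C|\mu|. \tag{9}$$

Put $\omega:=\kappa\psi(z)/|a\wedge a'|$, which vanishes for $|y|\ge1$. Indices outside the cells contribute $O(h^2\cdot h^2)$ to (3). By the area formula, it remains to estimate

$$\sum_j\int_{I_j}\int_{\mathbb R}\int_{F(t,\mu)}\big(1\{\tilde M\le0\}-1\{\mu\le0\}\big)\,\omega\,dy\,d\mu\,dt. \tag{10}$$

For nodes $t_i$ of $J$, Taylor's formula and (4) give

$$\tilde g_i=\mu+\kappa q_i(t)+g'''(z,t)r_i(t)+O(h^4+|t_i-t|^4). \tag{11}$$

Moreover, for $t\in I_j$, the value $\tilde g_j$ is affine in $\mu$ with slope $1+O(h^2)$, where the constant does not depend on $b$.

*Step 4: on $I_j$, we may replace $\tilde M$ by $\tilde g_j$.* This replacement changes the integrand only if $\tilde g_j\le0<\tilde g_i$ for some other node $t_i$, possibly on another piece. In that event $|\mu|\le Ch^2$. We distinguish two cases.

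Suppose first that $i=j+1$; the case $i=j-1$ is symmetric. By (5), (6) and (11),
$$0<\tilde g_i-\tilde g_j\le-\kappa\lambda_j(\sigma_j-t)+Ch^2\ell_j.$$
Hence $|\tilde g_j|\le Ch^2\ell_j$, which for given $(t,y)$ confines $\mu$ to an interval of length $Ch^2\ell_j$. Also,
$$\kappa\le C\eta(t),\qquad \eta(t):=\min\{1,h^2/(\sigma_j-t)\}.$$
The same bound holds for $|\kappa|$ evaluated at $\mu=0$. Since $|E^\top a''|\ge1/C$, this confines $y$ to a slab of width $C\eta(t)$. Including the factor $\kappa$ in $\omega$, the contribution to (10) is at most
$$\sum_jCh^2\ell_j\int_{I_j}\eta(t)^2\,dt\le Ch^4.$$

Now let $t_i$ be any other node. Put $\Delta:=|t_i-t|$ and $\delta:=\delta(t)$, and note that $\Delta\ge\ell_j/C$. We claim that

$$\kappa\le C\min\{1,\Delta/\delta\}. \tag{12}$$

This is clear if $\Delta\ge\delta$. Otherwise $t_i\in J$, and (7) and (11) give $\kappa\Delta^2\le C\Delta^3+Ch^4$. Since $h^4\le C\Delta^3/\delta$ by (6), the claim follows.

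From (6), (11) and (12) we obtain $|\tilde g_j-\mu|\le Ch^2\Delta$. We also have $|\tilde g_i-g(t_i)|\le Ch^2\Delta$. For $\Delta\ge\delta$ this follows from the second part of (4). For $\Delta<\delta$ it follows from the first part, because $m_i\le Ch^2\delta$ and $|g''(t_i)|\le\kappa+C\Delta$. As $\tilde g_j\le0<\tilde g_i$ and $g(t_i)\le\mu$, we conclude that
$$|\mu|\le Ch^2\Delta,\qquad 0\ge g(z,t_i)-\mu\ge-Ch^2\Delta.$$

Thus $y$ is within $Ch^2/\Delta$ of the boundary of $F(t,\mu)$. Group the nodes by the dyadic size of $\Delta$ and apply Lemma 1. For fixed $t$, the contribution is at most
$$C\sum_{\Delta\le C\text{ dyadic}}\min\{1,\Delta/\delta\}\cdot h^2\Delta\cdot\frac{h^2}{\Delta}\le Ch^4(1+|\log\delta|).$$
Its integral over $J$ is $O(h^4)$.

*Step 5: cancellation.* By (11), the inequality $\tilde g_j\le0$ is equivalent to
$$\mu\le-\kappa q_j(t)-g'''r_j(t)+O(h^4),$$
where $\kappa$ and $g'''$ are evaluated at $\mu=0$. This threshold is $O(h^2)$. By (9), freezing $F(t,\mu)$ and $\omega$ at $\mu=0$ costs $O(h^4)$. Up to that error, (10) equals

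$$-\sum_j\int_{I_j}(q_jv+r_j\tilde v)\,dt,\qquad v(t):=\int_{F(t,0)}\kappa\omega\,dy,\quad \tilde v(t):=\int_{F(t,0)}g'''\omega\,dy. \tag{13}$$

We apply Lemma 2 to (8), normalized and restricted to a countable dense set of indices $u$. For $u\in J$, the first two $t$-derivatives of the coefficients are bounded. For $u$ on another piece,
$$\partial_t\beta=\frac{2\beta-b''(t)}{u-t},\qquad \partial_t^2\beta=\frac{3\partial_t\beta-b'''(t)}{u-t}.$$

The left-hand side of (8) is bounded for $y\in\mathbb B$. We may therefore compose $\beta$ with a smooth truncation, constant for $|\beta|\ge C$, without changing $F(t,0)\cap\mathbb B$. Lemma 2 then applies locally with $\Lambda=C/\delta$. Since $\kappa\omega$ is nonnegative and $C^2$, and $g'''\omega$ is $C^1$, we get
$$|v|+|\tilde v|\le C,\qquad |v'|+|\tilde v'|\le C/\delta,\qquad v''\le C/\delta^2.$$
The measure $|v''|$ consequently has mass at most $C/r$ on $\{r\le\delta\le2r\}$. Hence $\int_J\delta^2\,d|v''|\le C$.

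The function $q_j$ is even about $t_j$, and $r_j$ is odd. By (6),
$$\int_{I_j}q_j\,dt=O(h^4\ell_j),\qquad \int_{I_j}(t-t_j)q_j\,dt=O(h^2\ell_j^3),\qquad \int_{I_j}r_j\,dt=O(h^2\ell_j^3).$$
Expand $v$ to first order and $\tilde v$ to order zero at $t_j$. With $\ell_j^2\le Ch^2\delta$, this gives
$$\Big|\int_{I_j}(q_jv+r_j\tilde v)\,dt\Big|\le Ch^4\ell_j+C\ell_j^4\,|v''|(I_j)\le Ch^4\Big(\ell_j+\int_{I_j}\delta^2\,d|v''|\Big).$$
Summation over $j$ shows that (13) is $O(h^4)$, which proves (3). □

## 4 Lower bounds for arbitrary finite systems

Fix the decision and let
$$K:=\{z\mid \langle a(t),z\rangle\le b(t)\ \ \forall t\in T\}.$$
Here $T\subset\mathbb R^d$ is compact and $a,b$ are continuous. The piecewise setting of Sect. 2 is also allowed. We call $(z^0,t^0)$ a *regular contact* if:

- $t^0$ is interior to $T$, and $a,b$ are $C^\infty$ near $t^0$;
- $g(z^0,\cdot)$ vanishes at $t^0$, has a negative definite Hessian there, and is negative elsewhere;
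- the vectors $\partial^\gamma a(t^0)$, for multi-indices $|\gamma|\le2$, are linearly independent.

Fix a bounded open neighborhood $U$ of $z^0$. Let $\mathscr P_N$ be the family of intersections of at most $N$ half-spaces. For $P\in\mathscr P_N$, put
$$e_k(P):=\sup\Big\{\Big|\int(1_P-1_K)\psi\Big|\ :\ \psi\in C_c^\infty(U),\ \|\psi\|_{C^k}\le1\Big\}.$$
Each such $\psi$ is a bounded multiple of a difference of two nonnegative functions with bounded $C^k$ norm. Thus $e_k$ measures the worst error in probability over smooth densities.

**Theorem 2** *Assume that there is a regular contact, and let $k\in\mathbb N$. There is $c>0$ such that the following statements hold for all $N\ge1$ and $P\in\mathscr P_N$.*

1. *If $d=1$ and $P\supseteq K$, then $\operatorname{vol}((P\setminus K)\cap U)\ge cN^{-2}$.*
2. *If $d=1$, then $e_k(P)\ge cN^{-4}$.*
3. *If $d\ge2$, then $e_k(P)\ge cN^{-2/d}$.*

Statement 2 uses a test function that changes sign on $\partial K$, a device familiar from moment problems (Kousholt and Schulte 2021). Statement 3 uses the weak $(1,1)$ inequality for the Beurling transform (Astala et al. 2009, Chap. 4). It says that every compactly supported Lipschitz function $W:\mathbb C\to\mathbb C$ satisfies

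$$\operatorname{vol}\{|\partial W|>\lambda\}\le C\lambda^{-1}\|\bar\partial W\|_{L^1}\qquad\forall\lambda>0. \tag{14}$$

*Proof Step 1: local graphs.* Choose affine coordinates $z=(z_0,u,q)\in\mathbb R\times\mathbb R^d\times\mathbb R^{s-d-1}$ centered at $z^0$. Do so in such a way that the corresponding blocks $a=(a_0,a_1,a_2)$ satisfy $a_0=1$, $a_1=0$ and $Da_1=I$ at $t^0$.

Near $z^0$, only indices near $t^0$ matter. Dividing by $a_0$ and using $\tau=a_1/a_0$ as the index, we can write the inequalities as
$$z_0+\langle\tau,u\rangle+\langle\hat a(\tau),q\rangle-\hat b(\tau)\le0.$$
These operations preserve the span of the derivatives up to order two. Hence the vectors $\partial_i\partial_j\hat a(\tau)$, $i\le j$, are linearly independent for small $\tau$.

Locally, $K=\{z_0+F(u,q)\le0\}$ with a smooth convex function $F$. The maximizing index is $\tau=\nabla_uF$, and it is determined by
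$$u=u(\tau,q):=\nabla\hat b(\tau)-D\hat a(\tau)^\top q.$$
The matrix
$$H(\tau,q):=\partial_\tau u=\nabla^2\hat b(\tau)-\langle\nabla^2\hat a(\tau),q\rangle$$
is positive definite near the origin, and $\nabla_u^2F=H^{-1}$.

Choose a small ball $Y$ centered at the origin and $r>0$ such that $|F|\le r/2$ on $2Y$. We also require that the description above hold on $Z:=(-2r,2r)\times2Y\subset U$. If $\operatorname{vol}((P\triangle K)\cap Z)$ is below a fixed threshold, then
$$[-3r/2,-r]\times Y\subseteq P,\qquad ([r,3r/2]\times Y)\cap P=\emptyset.$$
Otherwise, convexity would produce a half-ball in $K\setminus P$, or the tip of a cone in $P\setminus K$, with volume bounded below. On $[-3r/2,3r/2]\times Y$ we then have
$$P=\{z_0+G(u,q)\le0\},$$
where $G$ is a maximum of at most $N$ affine functions and $|G|\le r$.

In statement 1 we may assume that the volume is below the threshold. For the other statements, let $\varepsilon>e_k(P)$, which may be assumed small. Testing with a fixed smooth $L^1$ approximation of $1_{Z\setminus K}-1_{Z\cap K}$ shows that the volume is again below the threshold.

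Let $\chi$ be a cutoff equal to one on $[-r,r]$ and supported in $(-3r/2,3r/2)$. For $\zeta\in C_c^\infty(Y)$, test with $\chi(z_0)\zeta$ and with $\chi(z_0)(z_0+F)\zeta$. This yields

$$\Big|\int\zeta\,(G-F)\Big|\le C_\zeta\varepsilon,\qquad \Big|\int\zeta\,(G-F)^2\Big|\le C_\zeta\varepsilon. \tag{15}$$

*Step 2: $d=1$.* Each segment in the $u$-direction splits into at most $N$ intervals on which $G$ is affine. Since $\partial_u^2F\ge c$, such an interval of length $\ell$ satisfies
$$\int|G-F|^m\,du\ge c\ell^{2m+1}\qquad(m=1,2).$$
Sum by Jensen's inequality and integrate over $q$. This gives $\int_{Y/2}|G-F|^m\ge cN^{-2m}$. The case $m=1$ proves statement 1. The case $m=2$, together with (15), proves statement 2.

*Step 3: the normals are almost constant along faces.* Let $d\ge2$. The map $\Psi(\tau,q):=(u(\tau,q),q)$ is a local diffeomorphism. Choose small balls $V,Q$ centered at the origin such that it maps $2V\times2Q$ diffeomorphically into $Y/2$. Put
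$$D:=(G-F)\circ\Psi,\qquad w:=(\nabla_uG)\circ\Psi-\tau.$$
Then $\nabla_\tau D=Hw$ almost everywhere. By (15), $\|D\|_{L^1(V\times Q)}\le C\sqrt\varepsilon$.

For fixed $\tau$, both $\Psi$ and $F\circ\Psi$ are affine in $q$. Temporarily replace $G$ by a convex mollification. With $\Psi_l:=\partial_{q_l}\Psi$ and $e_i$ the direction of $u_i$, we have
$$\partial_{q_l}^2D=\nabla^2G(\Psi_l,\Psi_l),\qquad \partial_{q_l}w_i=\nabla^2G(e_i,\Psi_l).$$

Let $\zeta\ge0$ be a cutoff supported in $2V\times2Q$ and equal to one on $V\times Q$. Since $\nabla^2G$ is positive semidefinite, the Cauchy–Schwarz inequality gives
$$\Big(\int\zeta\,|\partial_{q_l}w_i|\Big)^2\le\int\zeta\,(\partial_{u_i}^2G)\circ\Psi\ \cdot\int D\,\partial_{q_l}^2\zeta.$$
The first factor is bounded, by integration by parts and $|G|\le r$. As the mollification is removed, the second factor tends to a number at most $C\varepsilon$, by (15). Poincaré's inequality on $Q$ therefore gives, in the limit,

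$$\|w-\bar w\|_{L^1(V\times Q)}\le C\sqrt\varepsilon, \tag{16}$$

where $\bar w(\tau)$ is the average of $w(\tau,\cdot)$ over $Q$.

*Step 4: Cauchy–Riemann equations.* Let $\eta\in C_c^\infty(V)$ equal one on $V/2$, and fix a symmetric $d\times d$ matrix $S$. By the independence in Step 1, there is a smooth vector $v(\tau)$ with $-\langle\nabla^2\hat a(\tau),v(\tau)\rangle=S$.

Put $\vartheta(\tau,q):=\eta(\tau)\langle v(\tau),q\rangle/\int_Qq_1^2\,dq$, so that $\int_Q\vartheta H\,dq=\eta S$. The function $W_S(\tau):=\int_Q\vartheta D\,dq$ is Lipschitz and compactly supported. Moreover,

$$\nabla W_S-\eta S\bar w=\int_Q\big(\vartheta H(w-\bar w)+D\,\nabla_\tau\vartheta\big)\,dq, \tag{17}$$

and the right-hand side has $L^1$ norm at most $C\sqrt\varepsilon$.

Take two distinct coordinates $i,j$, which is possible because $d\ge2$. Put
$$S:=e_ie_i^\top-e_je_j^\top,\qquad S':=e_ie_j^\top+e_je_i^\top,\qquad W:=W_S+\mathrm iW_{S'}.$$
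In the complex variable $\tau_i+\mathrm i\tau_j$, estimate (17) says that
$$\|\bar\partial W\|_{L^1}\le C\sqrt\varepsilon,\qquad \|\partial W-\eta(\bar w_i+\mathrm i\bar w_j)\|_{L^1}\le C\sqrt\varepsilon.$$

Apply (14) in each $(\tau_i,\tau_j)$-plane and integrate over the remaining coordinates. Doing so for all pairs, and using (16) and Markov's inequality, we obtain
$$\operatorname{vol}\{(\tau,q)\in(V/2)\times Q\mid |w|>\lambda\}\le C\sqrt\varepsilon/\lambda.$$

Thus $|w|\le C'\sqrt\varepsilon$ on at least half of $(V/2)\times Q$. At such a point, $\tau$ lies within $C'\sqrt\varepsilon$ of one of the at most $N$ values of $\nabla_uG$. Comparing volumes gives $N\varepsilon^{d/2}\ge c$. □

We can now state the optimal order in three forms. For a random vector $\xi$, write $e(P;\xi):=|\mathbb P(\xi\in P)-\mathbb P(\xi\in K)|$.

**Corollary 1** *Assume that there is a regular contact. If $d=1$, assume (A1) and (A2), and put $\nu:=4$. If $d\ge2$, assume that $T=[0,1]^d$, that $a,b\in C^2$ and that $a$ has no zero, and put $\nu:=2/d$. Then the infimum over $P\in\mathscr P_N$ of each of the following errors lies between two positive multiples of $N^{-\nu}$.*

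1. *$e_k(P)$, for any fixed $k\ge2$.*
2. *$\sup_{x\in U}e(P;\xi+x)$, where $\xi$ has independent components with the Gamma density $y^3e^{-y}/6$, $y>0$.*
3. *$\sup_{x\in U,\,0<\sigma\le1}\sigma^{2m}e(P;\sigma\xi+x)$, where $\xi$ is standard Gaussian and $m\ge(s+2)/2$ is a fixed integer.*

*Proof* For $d=1$, the upper bounds follow from (3) and a partition of unity. For $d\ge2$, let $P$ be given by the uniform grid of mesh $h$. By multilinear interpolation, a point $z\in P\setminus K$ lies within $C(1+|z|)h^2$ of $\partial P$. The upper bounds then follow from Lemma 1.

The lower bound for the first error is Theorem 2. The Gamma density is a fundamental solution of $L:=\prod_i(1+\partial_i)^4$. Hence
$$\int(1_P-1_K)\psi=\int L\psi(x)\,\big(\mathbb P(\xi+x\in P)-\mathbb P(\xi+x\in K)\big)\,dx,$$
and the second error dominates a multiple of $e_{4s}(P)$.

Let $\varepsilon$ be the third error and $\gamma_r$ the density of $\mathcal N(0,rI)$. By the heat equation, the function $A(r):=\int(1_P-1_K)(\psi*\gamma_r)$ satisfies
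$$|A^{(j)}(r)|\le C\varepsilon r^{-m}\|\psi\|_{C^{2j}}\qquad(0<r\le1).$$
Taylor's formula at $r=1$, with integral remainder of order $m+1$, gives $|A(0)|\le C\varepsilon\|\psi\|_{C^{2m+2}}$. Thus $e_{2m+2}(P)\le C\varepsilon$. □

**Remark 1** Theorem 2 is local, so it covers random linear matrix inequalities. Near $\operatorname{diag}(0,-1,\dots,-1)$, the negative semidefinite matrices of order $d+1$ are described by $a(t)=(1,t)(1,t)^\top$ and $b=0$, with a regular contact at $t=0$. For matrices of order at least three, no polyhedral approximation therefore beats $N^{-2/d}$ in the sense of $e_k$.

## 5 Exponential convergence after a change of the Gaussian vector

Let $(Z_t)_{t\in T}$ be a centered Gaussian process with a countable index set. For continuous paths on a separable space, take a dense subset. We assume that the decision shifts the mean in Cameron–Martin directions. This means that

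$$\varphi(x)=\mathbb P\big(Z_t+\langle k(t),x\rangle\le b(t)\ \ \forall t\in T\big),\qquad k(t)=\mathbb E[Z_t\zeta], \tag{18}$$

where $\zeta\in\mathbb R^n$ is centered and jointly Gaussian with $Z$. One example is $\mathbb P(\xi+Ax\in K)$ for a nondegenerate Gaussian $\xi$ and any closed convex set $K$. Another is a reservoir with Brownian cumulative inflow and piecewise constant release.

**Theorem 3** *Let $\varphi$ be given by (18), and let $X\subset\mathbb R^n$ be bounded. There are $c,C>0$, depending on $\varphi$ and $X$, with the following property. For every $N$ there exist $\rho\ge0$ and affine functions $L_1,\dots,L_N$ on $\mathbb R^n$ such that*
$$\sup_{x\in X}\Big|\varphi(x)-\mathbb P\big(\eta_0\le L_j(x+\rho\eta)\ \ \forall j\le N\big)\Big|\le C\exp(-cN^{1/n}),$$
*where $(\eta_0,\eta)$ is standard Gaussian in $\mathbb R^{1+n}$.*

After a linear change of variables, which may reduce $n$, we can assume that $\zeta$ is standard Gaussian. Conditioning on $\zeta$ gives $\varphi(x)=\mathbb E f_0(x+\zeta)$ for some $f_0$ with values in $[0,1]$.

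The theorem is trivial for constant $\varphi$. Otherwise $0<\varphi<1$, and $\psi:=\Phi^{-1}\circ\varphi$ is smooth. By restricting to a subspace, we may also assume that $\varphi$ is not invariant along any direction.

We use Ehrhard's inequality (Ehrhard 1983), which states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. It passes to countable systems by monotone limits. In particular, $\psi$ is concave. The next lemma is a second-order counterpart of the equality cases found by Shenfeld and van Handel (2018). Its proof uses the sign-change argument of total positivity (Karlin 1968).

**Lemma 3** *After these reductions, either $\psi$ is affine or $\nabla^2\psi$ is negative definite everywhere.*

*Proof* Suppose that $\partial_e^2\psi(x)=0$ for a unit vector $e$. Put $A:=\psi(x)$ and $B:=\partial_e\psi(x)$. Conditioning on $\langle\zeta,e\rangle$ gives
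$$\varphi(x+\lambda e)=\int f_1(y)\,\Phi'(y-\lambda)\,dy,\qquad 0\le f_1\le1.$$
By Ehrhard's inequality, the set $\{(y,r)\mid\Phi(r)\le f_1(y)\}$ is convex.

Among $[0,1]$-valued functions with a given Gaussian mean, the first moment is extremal exactly for indicators of half-lines. Hence $|B|\le1$, and $|B|=1$ makes $\psi$ affine on the line $x+\mathbb Re$.

If $|B|<1$, put $f_2(y):=\Phi\big((A+By)/\sqrt{1-B^2}\big)$. Its Gaussian convolution is $\Phi(A+B\lambda)$, which agrees with $\varphi(x+\lambda e)$ to second order at $\lambda=0$. Thus $f_1-f_2$ is orthogonal, for the Gaussian measure, to all polynomials of degree at most two. The set $\{f_1\ge f_2\}$ is an interval, so some nonzero such polynomial has a nonnegative product with $f_1-f_2$. Hence $f_1=f_2$ almost everywhere, and $\psi$ is again affine on the line.

Concavity now implies $\partial_e\psi\equiv B$ on $\mathbb R^n$, and $B\ne0$ by our reduction. Therefore
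$$\partial_e\varphi=B\Phi'(\psi),\qquad \psi=-\partial_e^2\varphi/(B\,\partial_e\varphi).$$
Restrict these identities to an arbitrary line with parameter $\lambda$. As Gaussian convolutions, $\partial_e\varphi$ and $\partial_e^2\varphi$ extend to entire functions bounded by $Ce^{C|\lambda|^2}$. So $\psi$ extends meromorphically. It has no poles, because $e^{-\psi^2/2}$ is locally bounded. Moreover, $\operatorname{Re}(-\psi^2)\le C(1+|\lambda|^2)$. By the Borel–Carathéodory inequality, $\psi^2$ is a polynomial of degree at most two. Hence $\psi$ is affine on every line. □

*Proof of Theorem 3* If $\psi$ is affine, the single inequality $\eta_0\le\psi(x)$ is exact. Otherwise, we combine a fixed point argument with a bound on the derivatives of band-limited functions, in the spirit of Bondarenko et al. (2013).

Let $B$ be a closed ball containing $X+\mathbb B$. Put
$$\varphi_\rho(y):=\mathbb E f_0\big(y+\sqrt{1-\rho^2}\,\zeta\big),\qquad\text{so that}\qquad \varphi(x)=\mathbb E\varphi_\rho(x+\rho\eta).$$
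As $\rho\to0$, we have $\varphi_\rho\to\varphi$ in $C^2(B)$. By Lemma 3, there is $\varepsilon_0>0$ such that, for $\rho\le\varepsilon_0$ and $\|q\|_{C^2(B)}\le\varepsilon_0$, the functions $\Phi^{-1}(\varphi_\rho+q)$ are concave on $B$ and uniformly bounded in $C^2(B)$.

Fix an $h$-net of $B$ with at most $N$ points, where $h=CN^{-1/n}$. Let $G_q$ be the minimum of the tangent affine functions of $\Phi^{-1}(\varphi_\rho+q)$ at these points. The remainder
$$R_q:=1_B\big(\Phi(G_q)-\varphi_\rho-q\big)$$
satisfies $\|R_q\|_\infty\le Ch^2$ and depends continuously on $q$.

Let $\chi$ be a real Schwartz function whose Fourier transform has compact support and equals one on $\mathbb B$. Put $\chi_\Lambda:=\Lambda^n\chi(\Lambda\,\cdot)$. For $\Lambda\ge1$,
$$\|\chi_\Lambda*R_q\|_{C^2}\le Ch^2\Lambda^2.$$
Choose $\Lambda:=c_1/h$ with $c_1$ so small that this is at most $\varepsilon_0$, and put $\rho:=\Lambda^{-1/2}$. We may assume that $N$ is large enough to have $\Lambda\ge1$ and $\rho\le\varepsilon_0$.

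The map $q\mapsto-(\chi_\Lambda*R_q)|_B$ sends the $\varepsilon_0$-ball of $C^2(B)$ continuously into itself, and its image is bounded in $C^3(B)$. By Schauder's theorem it has a fixed point $q$. For this $q$,
$$\Phi(G_q)-\varphi_\rho=R_q-\chi_\Lambda*R_q\qquad\text{on }B.$$

Both sides are uniformly bounded on $\mathbb R^n$. The Fourier transform of the right-hand side is bounded and vanishes on $\Lambda\mathbb B$. For $x\in X$ it follows that
$$|\mathbb E\Phi(G_q(x+\rho\eta))-\varphi(x)|\le C\int_{|\omega|>\Lambda}e^{-\rho^2|\omega|^2/2}\,d\omega+C\,\mathbb P(\rho|\eta|>1)\le Ce^{-\Lambda/4}.$$
Take for the $L_j$ the affine functions defining $G_q$. □

**Remark 2** The change of random vector cannot be avoided. Let $K$ be the unit disc and let $\xi$ have the standard Gaussian density $\gamma$. Suppose that $P\in\mathscr P_N$ satisfies $e(P;\xi+x)\le\varepsilon$ for $|x|\le1$.

The average of $\gamma(z-x)$ over $|x|=1$ has the form $\gamma(z)u(|z|)$, with $u'>0$ on $(0,\infty)$. Testing with $\gamma(z)(u(|z|)-u(1))$ gives
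$$\int_{(P\triangle K)\cap2\mathbb B}\operatorname{dist}(z,\partial K)\,dz\le C\varepsilon.$$
The graph argument in Steps 1 and 2 of the proof of Theorem 2 then yields $\varepsilon\ge cN^{-4}$.

**Remark 3** The construction uses values of $\varphi_\rho$. Theorem 3 therefore bounds the size of a finite representation of $\varphi$, and not the cost of finding one.

## 6 An application to water reservoir control

### 6.1 Optimal values

We return to the setting of Sect. 2 and denote the optimal value of (1) by $f^*$.

**Corollary 2** *Assume (A1)–(A3). Let $X$ be convex and compact, $f$ convex and continuous, $b$ affine in $x$, and the density of $\xi$ log-concave. Suppose that $\varphi(\hat x)>p>0$ for some $\hat x\in X$.*

1. *The problem solved by Algorithm 1 is convex, and its optimal value is $f^*+O(N^{-4})$. If $p$ is replaced by $p+CN^{-4}$, with $C$ from Theorem 1, then for large $N$ its solutions are feasible and $O(N^{-4})$-optimal in (1).*
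2. *Suppose also that $\min_Xf<f^*$, and that some solution $x^*$ of (1) has a regular contact at which the density is positive. Then the optimal value on any unfiltered grid with $N$ points is at most $f^*-cN^{-2}$.*

*Proof* Marginals of log-concave functions are log-concave (Prékopa 1995), so $\varphi$ and $\varphi_N$ are log-concave. The function
$$r\mapsto\min\{f(x)\mid x\in X,\ \log\varphi(x)\ge r\}$$
is convex and finite near $\log p$, hence Lipschitz there. Statement 1 now follows from Theorem 1.

Let $\varphi^I$ be the probability function of a grid $I$ with $N$ points. By statement 1 of Theorem 2, $\varphi^I(x^*)\ge p+cN^{-2}$. Lemma 1 and (A3) show that $\varphi^I$ is Lipschitz on $X$, uniformly in $I$. We may therefore move from $x^*$ a fraction $c'N^{-2}$ of the way to a minimizer of $f$ on $X$ while keeping $\varphi^I\ge p$. By convexity, this lowers $f$ by at least a positive multiple of $N^{-2}$. □

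Statement 2 applies in particular to every grid generated by the adaptive algorithm of Berthold et al. (2022).

### 6.2 The reservoir instance

In the instance of Berthold et al. (2022, Sect. 4.2), the horizon is 24 hours and $p=0.9$. Up to sign, the components of $a$ are $\sin(j\pi t/12)$ and $\cos(j\pi t/12)$ for $j=1,\dots,5$. Their coefficients are independent centered Gaussian variables. The standard deviations at the five frequencies are $0.6$, $0.1$, $0.02$, $0.005$ and $0.0017$. The right-hand side is
$$b(x,t)=2+0.4t-\int_0^t\tilde x(u)\,du,$$
where the release $\tilde x$ equals $x_i\in[0,0.8]$ during hour $i$ and $\sum_ix_i\le9.6$. The objective is linear.

Regard $T$ as a circle of length 24 whose pieces are the hours. Then (A2) holds, with a possible jump at midnight, and (A3) is clear. The complex span of the components of $a$ contains $w,w^2,w^3,w^4$, where $w=e^{\mathrm i\pi t/12}$. Hermite interpolation by cubic polynomials therefore gives (A1).

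For the constant release $\hat x_i=0.4$ we have $b\equiv2$. The amplitude at a given frequency exceeds $\lambda$ standard deviations with probability $e^{-\lambda^2/2}$. Take $\lambda=2.5$ for the first frequency and $\lambda=3.5$ for the others. These thresholds sum to less than 2, so
$$\varphi(\hat x)\ge1-e^{-3.125}-4e^{-6.125}>0.94>p.$$

By Corollary 2, Algorithm 1 solves this instance with error $O(N^{-4})$, using $24(N+1)$ linear inequalities fixed in advance.

At $\hat x$, the scenario with $\langle a(t),z\rangle=2\cos(\pi(t-\frac12)/12)$ gives a regular contact. Hence no unfiltered grid approximates $\varphi$ uniformly on $X$ at an order better than $N^{-2}$, even if the grid depends on the decision.

## Conclusions

For smooth nondegenerate probust constraints that are linear in the random vector, the dimension of the index set decides whether cancellation of errors improves the order. In dimension one, a three-point filter raises it from two to four, which is optimal. In higher dimension, the uniform grid already has the best order among linear systems that serve all smooth densities. For Gaussian mean shifts, a change of the random vector permits exponential convergence.

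The constants have not been tracked, and they depend on the conditioning of the covariance. The grid size from which the filter outperforms adaptive selection therefore remains to be determined numerically. We also leave open the optimal order for a polyhedron tailored to the translates of one fixed Gaussian distribution.
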